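\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{True Robustness of Adversarial Training with Efficient Attacks\\ in Overparametrized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Adversarial training replaces the worst perturbation of each example by the output of an efficient attack. Its convergence theory bounds the loss against that attack, and leaves open whether the trained network is actually robust. We answer this question for wide two-layer networks on well-separated data, at Euclidean radii that decay as an arbitrarily small power of the problem size. The answer depends on the loss. For the cross-entropy loss, no polynomial-time attack suffices, assuming the planted clique conjecture. There are datasets on which the loss against the attack tends to zero, while $44\%$ of the training points have adversarial examples at a polynomially smaller radius than the one used in training. For losses with a finite target margin, such as cross-entropy with label smoothing, any attack with a random start suffices. Gradient descent then finds, in polynomial time, a softplus network with no adversarial example near any training point. The two results apply to the same network, data and radius.
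\end{abstract}

\section{Introduction}

A small change to the input of an accurate neural network can reverse its prediction \cite{szegedy}. The standard defense is adversarial training \cite{madry}. Its goal is to minimize the \emph{robust loss}, in which each example is moved to the worst point of a ball around it. That point is hard to compute. In practice one runs an attack such as projected gradient descent (PGD) and takes a gradient step on the \emph{surrogate loss} at the point it returns.

Gao et al.\ \cite{gao} proved that this procedure drives the surrogate loss of a wide network to zero, for any attack. Zhang et al.\ \cite{zhang} made the width and running time polynomial in the dimension. These theorems say that the attack used in training eventually fails. They give small robust loss only if that attack solves the inner maximization. Whether the guarantee extends to other attacks is posed as an open problem in \cite[Section 7]{gao}. It is the question on which the value of the method depends:
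\begin{center}
\emph{Does adversarial training with an efficient attack remove the adversarial examples,\\ or only those that are easy to find?}
\end{center}

We show that both outcomes occur, and that the loss function decides between them. We use the two-layer network of \cite{gao}, with $n$ well-separated points on the unit sphere of $\R^d$ and radius $\rho=(nd)^{-c}$, where $c>0$ can be arbitrarily small. Our contributions are the following.
\begin{itemize}
\item Suppose the loss penalizes margins on both sides of a target value, as cross-entropy with label smoothing does. Then, for softplus networks, PGD with one random start drives the \emph{true} robust loss to $1/(nd)$ on every separated dataset (Theorem~\ref{thm:pos}). The total running time, including the attack, is polynomial. To our knowledge, no earlier analysis of adversarial training in this regime bounds the robust loss in polynomial time without an assumption on the inner maximization.

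\item Suppose the loss is the ordinary cross-entropy. Then \emph{every} polynomial-time attack fails, for ReLU and softplus networks, unless planted cliques can be detected efficiently (Theorem~\ref{thm:neg}). The attack may read all the weights and data. The surrogate loss converges, but the robust loss stays above a constant at every iterate.

\item The failure is due to the attack alone. The hard datasets are robustly classified by the nearest neighbor rule, and the same training succeeds in polynomially many steps with an exact attack. Whoever generated the data knows a short perturbation that works on almost half of the training set.
\end{itemize}

\section{Related Work}

\paragraph{Convergence of adversarial training.}
The closest works are \cite{gao,zhang}, which combine the neural tangent kernel (NTK) \cite{jacot} with online learning. We use their regret argument and the fact, familiar from \cite{ji}, that it also bounds the distance travelled by the weights. Li and Telgarsky \cite{li} bound the adversarial test error given an optimal adversary. The analyses in \cite{sinha,wang19} use strong concavity of the inner problem and prove convergence to stationary points. Wang et al.\ \cite{wang22} show that networks very close to initialization are vulnerable to a gradient attack. In our lower bound the weights move far enough to defeat whichever efficient attack is used.

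\paragraph{Computational hardness of robustness.}
Verifying a given network is NP-hard \cite{katz}. This alone says nothing about the networks that training produces, as Theorem~\ref{thm:pos} illustrates. Awasthi, Dutta and Vijayaraghavan \cite{awasthi} connect robust learning to polynomial optimization and prove hardness for degree-two threshold functions under $\ell_\infty$ perturbations; see also \cite{marro}. From them we borrow the idea of fixing a polynomial by placing examples on both sides of its zero set. Their hardness comes from restricting the model class, whereas our networks can robustly fit every labeling of the data. In \cite{bubeck} no efficient learner finds a robust classifier, whereas our robust fitting problem is easy. Garg et al.\ \cite{garg} design classifiers whose adversarial examples are hard to find, and Goldwasser et al.\ \cite{goldwasser} show that a malicious trainer can plant such examples. Here the initialization and training are honest, and only the data are chosen.

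\paragraph{Noise, label smoothing and certified defenses.}
Convex relaxations \cite{wong} and randomized smoothing \cite{cohen} obtain certificates by changing the objective or the predictor. Label smoothing with input noise was proposed as a substitute for adversarial training in \cite{shafahi}. Related regularizers are known to mask gradients in practice \cite{mosbach}. Theorem~\ref{thm:pos} shows that such a combination does give true robustness, at a polynomial but very high training accuracy.

\paragraph{Tensor norms.}
The link between planted cliques and tensor norms is due to Frieze and Kannan \cite{frieze} and Brubaker and Vempala \cite{brubaker}. We use the norm bound of \cite{brubaker} as a black box.

\section{Preliminaries}

\subsection{Notations}
We write $\norm{\cdot}$ for Euclidean, Frobenius and Hilbert space norms, and $\cS$ for the unit sphere of $\R^d$, $d\ge2$. The spectral norm $\norm{A}_{\rm sp}$ of a tensor of order four is the maximum of $A(u^1,u^2,u^3,u^4)$ over unit vectors. The data are $(x_i,y_i)\in\cS\times\{\pm1\}$, $i\in[n]$.

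\subsection{Networks and Loss Functions}
Following \cite[Section 5]{gao}, we take
\[
f(W,x)=\frac1{\sqrt m}\sum_{j=1}^{m/2}\big[\sigma(w_j\cdot x)-\sigma(\bar w_j\cdot x)\big],
\]
initialized at $W_0$ with independent $w_j=\bar w_j\sim\mathcal N(0,I_d)$. The activation is the softplus $\log(1+e^u)$, or the ReLU with $\sigma'(0)=0$.

The loss of an example is $\ell(yf(W,x))$. Throughout, $\ell$ is nonnegative and convex, and both $\ell$ and $\ell'$ are $1$-Lipschitz.

\begin{defn}[One-Sided and Two-Sided Losses]
The loss is \emph{one-sided} if $\ell(0)>0$ and $\ell(u)\le e^{-u}$ for $u\ge0$. It is \emph{two-sided} if there are $u_*,c_\ell>0$ such that $\ell(u_*)=0$ and $\ell(u)\ge c_\ell\min\{|u-u_*|,|u-u_*|^2\}$ for all $u$.
\end{defn}

By convexity, a one-sided loss is nonincreasing and has $\ell'(0)<0$. The cross-entropy $\log(1+e^{-u})$ is one-sided. Label smoothing with $\vartheta\in(0,1/2)$ replaces it by $(1-\vartheta)\log(1+e^{-u})+\vartheta\log(1+e^{u})$, which is two-sided once its minimum is subtracted. The Huber loss centered at $1$ is also two-sided.

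\subsection{Attacks and Adversarial Training}
Let $\cB(x)=\{z\in\cS:\norm{z-x}\le\rho\}$. The clean loss and the robust loss are
\[
L(W)=\frac1n\sum_i\ell(y_if(W,x_i)),\qquad
L_*(W)=\frac1n\sum_i\max_{z\in\cB(x_i)}\ell(y_if(W,z)).
\]
We define $L_*(g)$ for a function $g$ in the same way.

\begin{defn}[Attack]
An \emph{attack} $\cA$ is a randomized procedure that at step $t$ sees the data and the history of training, including $W_t$, and returns points $z_{t,i}\in\cB(x_i)$. It is \emph{efficient} if it runs in polynomial time. The surrogate loss is $L_\cA(W_t)=\frac1n\sum_i\ell(y_if(W_t,z_{t,i}))$.
\end{defn}

Adversarial training performs $T$ steps\footnote{We write the updates in exact arithmetic. Rounding to polynomially many bits adds errors that are absorbed by $\eta$ in Lemma~\ref{lem:couple}. Statements about running time refer to the rounded algorithm.} of
\begin{equation}\label{eq:gd}
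W_{t+1}=W_t-\frac\alpha n\sum_i c_{t,i}\nabla_Wf(W_t,z_{t,i}),\qquad c_{t,i}=y_i\,\ell'(y_if(W_t,z_{t,i})).
\end{equation}
There is no projection of the weights. We always assume
\begin{equation}\label{eq:wide}
0<\alpha\le1/2,\qquad m\ge(dT)^{C_0},
\end{equation}
where $C_0$ is the absolute constant of Lemma~\ref{lem:couple}.

\begin{defn}[Random Start]
Let $\nu_x$ be the law of the point of $\cS$ whose direction from $x$ is uniform and whose distance from $x$ is independent and uniform on $[0,\rho]$. An attack has a \emph{random start} if, for every $t$ and $i$, it draws a fresh point from $\nu_{x_i}$ and returns a point whose loss is at least as large.
\end{defn}

PGD started from $\nu_{x_i}$ and returning its best iterate is an example, for any step size and any number of steps.

\section{Convergence of the Robust Loss for Two-Sided Losses}

Our first theorem holds at every point of every perturbation set.

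\begin{thm}[A Random Start Suffices]\label{thm:pos}
Let $\sigma$ be the softplus and $\ell$ be two-sided. Fix $b,c,\delta>0$, and let $nd$ exceed a constant depending on $b,c,\delta,\ell$. Suppose that
\[
|x_i\cdot x_j|\le1-\delta\quad(i\ne j),\qquad \rho\le(nd)^{-c},\qquad \alpha T\ge(nd)^{19+7/c},\qquad T\le(nd)^b.
\]
Run \eqref{eq:gd} with any attack that has a random start, and choose $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-2/(nd)$,
\[
\max_{i\in[n]}\ \max_{z\in\cB(x_i)}\big|y_if(W_t,z)-u_*\big|\le\frac1{nd}.
\]
In particular $L_*(W_t)\le1/(nd)$, and no training point has an adversarial example.
\end{thm}

\begin{remark}
Continuity alone does not give this. A typical fit of $n$ labels has kernel norm about $\sqrt n$, and the resulting Lipschitz bound certifies a radius of about $n^{-1/2}$. Covering $\cB(x_i)$ at that resolution takes exponentially many points. Theorem~\ref{thm:neg} will show that the conclusion fails for the cross-entropy loss.
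\end{remark}

\subsection{Proof Sketch}
The regret argument makes the loss at a random point of each ball polynomially small, and it keeps the kernel norm $R$ of the network below $3(nd)^2$. The latter exponent does not grow with the accuracy we ask for.

Restrict the network to the points at a fixed distance from $x_i$, and split it into spherical harmonics of degree at most $p$ and a remainder. The maximum of the first part is at most $d^{p/2}$ times its $L^2$ norm, and a two-sided loss controls that norm. By rotation invariance, the remainder is $O(R\rho^{p+1})$ at every point, with no factor of $d$. A constant $p$ therefore suffices. The full proof is in Appendix~\ref{app:pos}.

\section{No Efficient Attack Suffices for One-Sided Losses}

We use a standard assumption of average-case complexity; see, e.g., \cite{berthet}. The known polynomial-time algorithms need cliques of size $\Omega(\sqrt N)$ \cite{alon}.

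\begin{asmp}[Planted Clique]\label{as:pc}
Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^{2/5}\rceil$ random vertices.
\end{asmp}

\begin{thm}[Convergence without Robustness]\label{thm:neg}
Suppose Assumption~\ref{as:pc} holds. Let $\sigma$ be the ReLU or the softplus and $\ell$ be one-sided. For every $c>0$ there are $c'>0$ and a polynomial-time samplable sequence of datasets and radii, with $n\to\infty$ and
\[
d\le2n,\qquad |x_i\cdot x_j|\le1/4\quad(i\ne j),\qquad n^{-c}\le\rho\le n^{-c'},
\]
with the following property. Take any efficient attack and any efficiently computable $\alpha,T,m$ satisfying \eqref{eq:wide} and $T,m\le n^{O(1)}$. With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] The surrogate loss converges: $\frac1T\sum_{t<T}L_\cA(W_t)\le n/(\alpha T)$.
\item[(b)] At every iterate with $L(W_t)\le\ell(0)/20$, at least $44\%$ of the training points have an adversarial example within distance $n^{-c'}\rho$. Consequently
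\[
\min_{t\le T}L_*(W_t)\ge\ell(0)/20.
\]
\end{enumerate}
If the attack is replaced by the exact maximizer, then $\frac1T\sum_{t<T}L_*(W_t)\le n^2/(\alpha T)$ with probability $1-o(1)$.
\end{thm}

\begin{remark}
The datasets do not depend on the attack, and they satisfy the hypotheses of Theorem~\ref{thm:pos}. On them, any fixed amount of label smoothing makes PGD training of a softplus network succeed in polynomial time, while without it no efficient attack does.
\end{remark}

\begin{remark}
Apart from a renormalization to the sphere, the adversarial examples in (b) all use the same perturbation. It is one of $16$ vectors determined by the planted clique, so it acts as a backdoor known to whoever generated the data.
\end{remark}

\subsection{Proof Sketch}
With a one-sided loss, gradient descent moves only as far as the attack forces it to. We encode a tensor $A$ in a dataset so that the distance needed for robustness depends on $\norm{A}_{\rm sp}$.

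Each example has a private coordinate, which separates it from all others. The examples are so numerous that a network of moderate norm cannot memorize them through these coordinates. It must use a few shared coordinates, which we keep so small that the network is essentially a quartic polynomial in them. One part of the data forces this polynomial to contain a multiple of $A$. The other part has balanced labels, and its margins cannot be large without a large norm.

If $\norm{A}_{\rm sp}\le1$, a robust classifier of moderate norm exists, so the weights stay at moderate distance under any attack. If $\norm{A}_{\rm sp}$ is large, a short step along the maximizer of $A$ overwhelms the margins of every network at that distance that fits the data. The distance travelled is easy to observe. An efficient attack that made the network robust would therefore estimate $\norm{A}_{\rm sp}$, and so detect planted cliques. The full proof is in Appendix~\ref{app:neg}.

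\section{Discussion on Limitations and Future Directions}

In the regime studied here, convergence of the surrogate loss implies true robustness for two-sided losses and does not for one-sided losses. Several questions remain.

\emph{Constant radius.} Both theorems need the radius to decay as some power of the problem size. We do not know what happens when it is a fixed fraction of the separation.

\emph{Other architectures.} Theorem~\ref{thm:neg} uses only Lemma~\ref{lem:couple} and the positivity of two kernel coefficients, so it extends to any efficiently trainable model with those properties. Theorem~\ref{thm:pos} needs a smooth kernel, and we have not proved it for the ReLU. Neither theorem covers feature learning.

\emph{Practical scale.} The polynomials have large degree, and the hard data are artificial. The proof of Theorem~\ref{thm:pos} uses only the random start. It would be interesting to show that the ascent steps of PGD reduce the exponent, or that they suffice for the cross-entropy on natural distributions.

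\emph{Generalization.} Like \cite{gao,zhang}, we study robustness at the training points only.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{andrews} D. Andrews, C. Mallows. Scale mixtures of normal distributions. \emph{J. Royal Statistical Society B}, 1974.
\bibitem{awasthi} P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. \emph{NeurIPS}, 2019.
\bibitem{barak} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem{berthet} Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{brubaker} S. C. Brubaker, S. Vempala. Random tensors and planted cliques. \emph{RANDOM}, 2009.
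\bibitem{bubeck} S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{cohen} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{frieze} A. Frieze, R. Kannan. A new approach to the planted clique problem. \emph{FSTTCS}, 2008.
\bibitem{gao} R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. D. Lee. Convergence of adversarial training in overparametrized neural networks. \emph{NeurIPS}, 2019. arXiv:1906.07916.
\bibitem{garg} S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. \emph{ALT}, 2020.
\bibitem{goldwasser} S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem{harrow} A. Harrow, A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM}, 2013.
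\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{ji} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{katz} G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.
\bibitem{li} J. D. Li, M. Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{marro} S. Marro, M. Lombardi. Computational asymmetries in robust classification. arXiv:2306.14326, 2023.
\bibitem{mosbach} M. Mosbach, M. Andriushchenko, T. Trost, M. Hein, D. Klakow. Logit pairing methods can fool gradient-based attacks. Preprint, 2018.
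\bibitem{shafahi} A. Shafahi, A. Ghiasi, F. Huang, T. Goldstein. Label smoothing and logit squeezing: a replacement for adversarial training? Preprint, 2019.
\bibitem{sinha} A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. \emph{ICLR}, 2018.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{wang19} Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, Q. Gu. On the convergence and robustness of adversarial training. \emph{ICML}, 2019.
\bibitem{wang22} Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. arXiv:2207.00411, 2022.
\bibitem{wong} E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
\bibitem{zhang} Y. Zhang, O. Plevrakis, S. S. Du, X. Li, Z. Song, S. Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. \emph{NeurIPS}, 2020. arXiv:2002.06668.
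\end{thebibliography}

\appendix
\section{Reduction to the Neural Tangent Kernel}\label{app:ntk}

The arguments of this appendix are standard. We give them in the form that both theorems need.

The NTK is $\kappa(x\cdot x')$, where $\kappa(t)=t\,\E[\sigma'(Z)\sigma'(Z')]$ and $Z,Z'$ are standard Gaussians with correlation $t$. We have $\kappa(t)=\sum_{k\ge1}\kappa_kt^k$, where $\kappa_{k+1}$ is the square of the $k$-th normalized Hermite coefficient of $\sigma'$. Also $\kappa(1)\le1$.

\begin{lem}[Kernel Coefficients]\label{lem:coef}
For both activations, $\kappa_k\ge c_1e^{-7\sqrt k}$ for all even $k\ge2$, with an absolute constant $c_1>0$. For the softplus, $\sum_k\kappa_kk^p<\infty$ for every $p$.
\end{lem}
\begin{proof}
For the ReLU, $\kappa(t)=t/4+t\arcsin(t)/(2\pi)$, so $\kappa_k=\Theta(k^{-3/2})$ for even $k$.

For the softplus, $\sigma'$ is the logistic distribution function, which is a scale mixture of Gaussians \cite{andrews}. Indeed, let $S^2=\sum_{j\ge1}2E_j/j^2$ with independent standard exponentials $E_j$. Then
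\[
\E e^{-\xi^2S^2/2}=\prod_{j\ge1}(1+\xi^2/j^2)^{-1}=\frac{\pi\xi}{\sinh\pi\xi},
\]
which is the logistic characteristic function. Hence $\sigma'(u)=\Pr(u+SZ>0)$. By Mehler's formula, the $k$-th Hermite coefficient of $\sigma'$ is that of the step function multiplied by $\E(1+S^2)^{-k/2}$. Since
\[
e^{-kS^2/2}\le(1+S^2)^{-k/2}\le e^{-kS^2/4}+2^{-k/2},
\]
this multiplier lies between $e^{-\pi\sqrt k}$ and $O(e^{-\sqrt k})$. Both claims follow.
\end{proof}

Let $\cH=\bigoplus_k(\R^d)^{\otimes k}$. For $x$ in the closed unit \emph{ball}, put $\phi(x)=(\sqrt{\kappa_k}\,x^{\otimes k})_k$, so that $\langle\phi(x),\phi(x')\rangle=\kappa(x\cdot x')$. For $g\in\cH$ write $g(x)=\langle g,\phi(x)\rangle$. If $\kappa_k>0$, the form $\langle A,x^{\otimes k}\rangle$ is represented by an element of norm $\norm A/\sqrt{\kappa_k}$. Using the points and coefficients of the actual run \eqref{eq:gd}, define
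\[
g_0=0,\qquad g_{t+1}=g_t-\frac\alpha n\sum_ic_{t,i}\,\phi(z_{t,i}),\qquad \eta=\frac1{dT}.
\]

\begin{lem}[Coupling]\label{lem:couple}
There is an absolute constant $C_0$ such that, under \eqref{eq:wide}, the following holds with probability at least $1-\eta$ over $W_0$. For every attack, $t\le T$ and $x\in\cS$,
\[
|f(W_t,x)-g_t(x)|\le\eta,\qquad \big|\norm{W_t-W_0}^2-\norm{g_t}^2\big|\le\eta.
\]
\end{lem}
\begin{proof}
Since $\norm{\nabla_Wf}\le1$ and $|c_{t,i}|\le1$, all iterates lie within distance $T$ of $W_0$. Intersections of two halfspaces have VC dimension $O(d)$. So with probability $1-\eta$, the empirical measure of the initial neurons is within $\Delta=O(\sqrt{(d+\log(1/\eta))/m})$ of the Gaussian measure on all such sets. As $\sigma'$ is an average of threshold functions, this gives
\[
|\langle\nabla_Wf(W_0,x),\nabla_Wf(W_0,x')\rangle-\kappa(x\cdot x')|\le\Delta\qquad(x,x'\in\cS).
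\]

Let $\norm{W-W_0}\le T$. For the softplus, $\norm{\nabla_Wf(W,x)-\nabla_Wf(W_0,x)}^2\le T^2/m$. For the ReLU, a neuron changes state only if it moves by more than $r$ or initially has $|w\cdot x|\le r$. The same quantity is then at most $T^2/(mr^2)+r+\Delta$, and we take $r=m^{-1/3}$. For $C_0$ large we obtain
\[
|\langle\nabla_Wf(W,x),\nabla_Wf(W',x')\rangle-\kappa(x\cdot x')|\le\eta/T^2
\]
for all $W,W'$ within distance $T$ of $W_0$ and all $x,x'\in\cS$.

The first claim follows by integrating $\nabla_Wf$ along each step, since $f(W_0,\cdot)=0$. For the second, expand both squared norms as double sums over the updates. The coefficients have total absolute value at most $T^2$.
\end{proof}

\begin{lem}[Regret and Distance]\label{lem:regret}
On the event of Lemma~\ref{lem:couple}, if $g^*\in\cH$ satisfies $L_*(g^*)\le1/(2T)$, then for every attack
\[
\alpha\sum_{t<T}L_\cA(W_t)\le\norm{g^*}^2+1,\qquad \max_{t\le T}\norm{g_t}\le2\norm{g^*}+1.
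\]
\end{lem}
\begin{proof}
Put $D_t=\frac1n\sum_ic_{t,i}\phi(z_{t,i})$. A nonnegative function with a $1$-Lipschitz derivative satisfies $\ell'^2\le2\ell$, so $\norm{D_t}^2\le2L_\cA(W_t)$. Lemma~\ref{lem:couple} and convexity give
\[
\langle D_t,g_t-g^*\rangle\ge\frac1n\sum_ic_{t,i}\big(f(W_t,z_{t,i})-g^*(z_{t,i})\big)-\eta\ge L_\cA(W_t)-\frac1T.
\]
Since $\alpha\le1/2$, we get $\norm{g_{t+1}-g^*}^2\le\norm{g_t-g^*}^2-\alpha L_\cA(W_t)+1/T$. Summing over $t$ proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

We first pass from random points to the worst point.

\begin{lem}[From Average to Worst Case]\label{lem:sup}
Let $\sigma$ be the softplus. For every integer $p\ge1$ there is $C_p$ such that, for all $x\in\cS$, $\rho\le1$, $\beta\in\R$, $R\ge1$ and $g\in\cH$ with $\norm g\le R$,
\[
\min\Big\{1,\max_{\cB(x)}|g-\beta|\Big\}^2\le C_pR\Big(d^{p/2}\norm{g-\beta}_{L^2(\nu_x)}+R\rho^{p+1}\Big).
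\]
\end{lem}
\begin{proof}
For $u\in[0,\rho]$ and a unit vector $\omega\perp x$, let
\[
z(u,\omega)=\sqrt{1-s^2}\,x+s\,\omega,\qquad s=u\sqrt{1-u^2/4}\le\rho.
\]
Then $\norm{z(u,\omega)-x}=u$, and $\nu_x$ corresponds to uniform $u$ and $\omega$. Fix $u$ and put $\Phi(\omega)=\phi(z(u,\omega))$. Let $\Pi$ be the orthogonal projection in $L^2(\omega)$ onto polynomials of degree at most $p$. It acts on both scalar and $\cH$-valued functions.

\emph{High degrees.} Expand $z(u,\omega)^{\otimes k}$ by the number $j$ of factors equal to $\omega$. The parts are orthogonal, with squared norms $\binom kjs^{2j}(1-s^2)^{k-j}$. Those with $j>p$ have total squared norm at most $(k\rho^2)^{p+1}$, by a union bound for the binomial tail. The other parts form a polynomial of degree at most $p$ in $\omega$. Since $\Pi\Phi$ is the best such approximation,
\[
\E_\omega\norm{\Phi(\omega)-\Pi\Phi(\omega)}^2\le\rho^{2p+2}\sum_k\kappa_kk^{p+1}=O_p(\rho^{2p+2}),
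\]
by Lemma~\ref{lem:coef}.

An orthogonal map $O$ fixing $x$ induces an isometry $U_O$ of $\cH$ with $\Phi(O\omega)=U_O\Phi(\omega)$. The projection $\Pi$ commutes with both actions. These maps act transitively on $\omega$, so $\norm{\Phi(\omega)-\Pi\Phi(\omega)}$ is constant. The last bound therefore holds at \emph{every} $\omega$.

\emph{Low degrees.} On scalar functions, the range of $\Pi$ is an invariant space of dimension at most $d^p$. Its reproducing kernel is constant on the diagonal and equal to this dimension. Hence $\norm{\Pi h}_\infty\le d^{p/2}\norm h_{L^2(\omega)}$ for all $h$. Since $\Pi$ fixes constants, the two estimates give
\[
M(u):=\max_\omega|g(z(u,\omega))-\beta|\le d^{p/2}\norm{g(z(u,\cdot))-\beta}_{L^2(\omega)}+O_p(R\rho^{p+1}).
\]
By Jensen's inequality, $\E_uM(u)\le d^{p/2}\norm{g-\beta}_{L^2(\nu_x)}+O_p(R\rho^{p+1})$.

\emph{All distances.} On $\cS$ we have $\norm{\phi(z)-\phi(z')}^2\le\kappa'(1)\norm{z-z'}^2$, and $z(u,\omega)$ is $2$-Lipschitz in $u$. So $M$ is $K$-Lipschitz for some $1\le K=O(R)$. Let $\epsilon=\min\{1,\max M\}$. Then $M\ge\epsilon/2$ on a subinterval of $[0,\rho]$ of length $\rho\epsilon/(2K)$. Thus $\epsilon^2\le4K\,\E_uM(u)$, which is the claim.
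\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Write $Q=nd$. Implicit constants may depend on $b,c,\delta,\ell$.

\emph{A comparator.} Let $J=\lceil(b+1)/c\rceil$ and $k=2\lceil(b+2)\delta^{-1}\log Q\rceil$, and put
\[
q(r)=1-(1-r^k)^J,\qquad g^*(x)=u_*\sum_iy_i\,q(x_i\cdot x).
\]
Let $z\in\cB(x_i)$. Then $x_i\cdot z\ge1-\rho^2/2$, so $|q(x_i\cdot z)-1|\le(k\rho^2)^J\le Q^{-b-1}$. For $j\ne i$ we have $|x_j\cdot z|\le1-\delta/2$, so $|q(x_j\cdot z)|\le Je^{-k\delta/2}\le JQ^{-b-2}$. Hence $L_*(g^*)=O(Q^{-b-1})\le1/(2T)$. All monomials of $q$ have positive even degree, so Lemma~\ref{lem:coef} gives
\[
\norm{g^*}\le u_*n\sum_{j=1}^J\binom Jj\kappa_{jk}^{-1/2}\le n\,e^{O(\sqrt{\log Q})}\le Q^2.
\]

\emph{Loss at random points.} Condition on an initialization in the event of Lemma~\ref{lem:couple}, which fails with probability at most $\eta\le1/Q$. By Lemma~\ref{lem:regret}, $\norm{g_t}\le R:=3Q^2$ for all $t$, and the average surrogate loss is at most $2Q^4/(\alpha T)$. Let
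\[
\bar L(W)=\frac1n\sum_i\E_{z\sim\nu_{x_i}}\ell(y_if(W,z)).
\]
Because the attack has a random start, $\bar L(W_t)$ is at most the conditional expectation of $L_\cA(W_t)$ given the past. By Markov's inequality, the random iterate satisfies $\bar L(W_t)\le2Q^5/(\alpha T)$ with probability at least $1-1/Q$. Since $\ell$ is two-sided and $|g_t|\le R$, for every $i$ we then have
\[
\norm{y_ig_t-u_*}_{L^2(\nu_{x_i})}^2\le\frac{R+u_*}{c_\ell}\big(n\bar L(W_t)+\eta\big)=O\Big(\frac{Q^8}{\alpha T}\Big).
\]

\emph{Loss at all points.} Apply Lemma~\ref{lem:sup} with $p=\lceil7/c\rceil$, so that $\rho^{p+1}\le Q^{-7}$ and $\alpha T\ge Q^{p+18}$. Its right-hand side is
\[
O\big(Q^{6+p/2}(\alpha T)^{-1/2}+Q^4\rho^{p+1}\big)=O(Q^{-3}).
\]
So on every $\cB(x_i)$ we have $|y_if(W_t,\cdot)-u_*|\le O(Q^{-3/2})+\eta\le1/Q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

We give a reduction from an arbitrary tensor $A\in[-1,1]^{N\times N\times N\times N}$, and specialize it at the end. Asymptotic notation refers to $N\to\infty$ and is uniform in $A$. For $\xi\in\{\pm1\}^4$ write $[\xi]=\xi_1\xi_2\xi_3\xi_4$.

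\subsection{The Dataset}
Fix an integer $b\ge6$, and set
\[
\epsilon=N^{-2},\quad \Lambda=N^3,\quad a=N^{-19},\quad \rho=a/20,\quad G=2N^4a^{-8}=2N^{156},\quad n_0=144N^bG.
\]
For $s=(s^1,s^2,s^3,s^4;s^0)\in(\R^N)^4\times\R^4$, define
\[
P(s)=A(s^1,s^2,s^3,s^4)+s^0_1s^0_2s^0_3s^0_4.
\]
We use two kinds of labeled \emph{patterns} $\pi\in\R^{4N+4}$.
\begin{itemize}
\item The $16$ \emph{anchors} are $(0;\zeta)$ for $\zeta\in\{\pm1\}^4$, with label $[\zeta]$.
\item The $256N^4$ \emph{probes} are indexed by $I=(i_1,i_2,i_3,i_4)\in[N]^4$, a sign $\chi$, and $\xi,\zeta\in\{\pm1\}^4$ with $[\xi]=-[\zeta]$. With $\theta=A_I-\chi\epsilon$, the probe is
\begin{equation}\label{eq:probe}
\pi=\Lambda\,(\xi_1e_{i_1},\xi_2e_{i_2},\xi_3e_{i_3},\xi_4e_{i_4};\ \theta\zeta_1,\zeta_2,\zeta_3,\zeta_4),
\end{equation}
and its label is $y_\pi=\chi[\xi]$. Thus $y_\pi P(\pi)=\epsilon\Lambda^4$.
\end{itemize}
Every pattern has norm at most $4\Lambda$.

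Inputs have the form $x=(s,v,\tau)\in\R^{4N+4}\times\R^G\times\R^n$. Example $i$ has $\tau=\tau_ie_i$, where $\tau_i>0$ makes it a unit vector. The dataset consists of:
\begin{itemize}
\item for each anchor $\pi$, $n_0/144$ \emph{copies} $(a\pi,0,\tau_ie_i)$ with label $y_\pi$;
\item for each probe, $n_0/N^5$ copies of the same form;
\item for each $j\in[G]$, a group of $n_0/G$ \emph{targets} $(0,e_j/2,\tau_ie_i)$ with label $(-1)^j$.
\end{itemize}
So $n=n_0(10/9+256/N)$ and $d\le2n$. Distinct examples have inner product at most $1/4$ in absolute value. Copies of anchors form a fraction $1/10-o(1)$ of the data. Targets form a fraction $9/10-o(1)$ and have balanced labels.

Run \eqref{eq:gd} on this dataset with a one-sided loss and $T\le N^{O(1)}$. Define the event
\[
\cE:\qquad \max_{t\le T}\norm{W_t-W_0}^2\le G\log^3N\quad\text{and}\quad\alpha\sum_{t<T}L_\cA(W_t)\le G\log^3N.
\]
For an efficient attack, $\cE$ can be tested in polynomial time by running the training.

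\begin{prop}[The Reduction]\label{prop:red}
Let $N$ be large and $\Gamma\ge\log^5N$. On the event of Lemma~\ref{lem:couple}, for every attack:
\begin{enumerate}
\item[(i)] If $\norm A_{\rm sp}\le1$, then $\cE$ holds.
\item[(ii)] If $\norm A_{\rm sp}\ge\Gamma$ and $\cE$ holds, then at every iterate with $L(W_t)\le\ell(0)/20$, at least $44\%$ of the examples have an adversarial example within distance $60\,\Gamma^{-1/8}\rho$.
\end{enumerate}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:red}(i)}
Consider
\[
g^\circ(s,v,\tau)=P(s/a)+4\sum_{j=1}^G(-1)^jv_j^2.
\]
By Lemma~\ref{lem:coef}, $\norm{g^\circ}^2\le(N^4+1)a^{-8}/\kappa_4+16G/\kappa_2=O(G)$.

Within $\cB(x_i)$, the argument $s/a$ moves by at most $1/20$, and the quadratic term changes by $O(\rho)$. Using $\norm A_{\rm sp}\le1$, we check the three kinds of example.
\begin{itemize}
\item Near a target, $|P|\le2\cdot20^{-4}$ and the quadratic term is $y_i+O(\rho)$.
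\item Near a copy of an anchor, $y_iP\ge(19/20)^4-20^{-4}>0.8$.
\item Near a copy of a probe, $\norm{\nabla P}=O(\Lambda^3)$, so $y_iP\ge\epsilon\Lambda^4-O(\Lambda^3)=(N-O(1))\Lambda^3$.
\end{itemize}
In the last two cases the quadratic term is $O(\rho)$. Hence $y_ig^\circ\ge1/2$ on every $\cB(x_i)$.

The comparator $g^*=2\log(2T)\,g^\circ$ therefore has $L_*(g^*)\le1/(2T)$ and $\norm{g^*}^2=O(G\log^2N)$. Lemmas~\ref{lem:couple} and~\ref{lem:regret} give $\cE$.\qed

\subsection{Proof of Proposition~\ref{prop:red}(ii)}
The next lemma says that a function of moderate norm ignores most private coordinates.

\begin{lem}\label{lem:bessel}
Let $o_1,\dots,o_k\in\R^d$ be orthogonal to each other and to all of $p_1,\dots,p_k$, with $\norm{p_i+o_i}\le1$. Then for every $g\in\cH$,
\[
\sum_i\big(g(p_i+o_i)-g(p_i)\big)^2\le\norm g^2.
\]
\end{lem}
\begin{proof}
The vectors $\phi(p_i+o_i)-\phi(p_i)$ are pairwise orthogonal, because for $i\ne j$ all four kernel values in their inner product equal $\kappa(p_i\cdot p_j)$. Their squared norms are $\kappa(\norm{p_i+o_i}^2)-\kappa(\norm{p_i}^2)\le1$. Apply Bessel's inequality.
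\end{proof}

Fix an iterate with $L(W_t)\le\ell(0)/20$, and write $g=g_t$. By $\cE$ and Lemma~\ref{lem:couple},
\[
\norm g^2\le R^2:=2G\log^3N.
\]

\emph{Step 1: reduction to a quartic.} Let $F$ be the part of degree at most four of the power series $s\mapsto g(as,0,0)$. By Cauchy--Schwarz and $\sum_k\kappa_k\le1$, for $\norm s\le4\Lambda$ we have
\begin{equation}\label{eq:flat}
|g(as,0,0)-F(s)|\le R\,(4a\Lambda)^5=O(N^{-2}\log^{3/2}N)=o(1).
\end{equation}
Each pattern $\pi$ has at least $NG$ copies. By Lemma~\ref{lem:bessel}, the average of $g$ over them is within $R/\sqrt{NG}=o(1)$ of $g(a\pi,0,0)$. So the average of $f(W_t,x_i)$ over them is $F(\pi)+o(1)$.

Let $\bar\ell_\pi$ be the average loss of these copies. Convexity gives $u\ge(\ell(0)-\ell(u))/|\ell'(0)|$ for every $u$. Therefore
\begin{equation}\label{eq:margin}
y_\pi F(\pi)\ge\frac{\ell(0)-\bar\ell_\pi}{|\ell'(0)|}-o(1).
\end{equation}

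\emph{Step 2: the quartic contains a multiple of $A$.} Let $\gamma$ be the coefficient of $s^0_1s^0_2s^0_3s^0_4$ in $F$. Let $B_I$ be the coefficient of $s^1_{i_1}s^2_{i_2}s^3_{i_3}s^4_{i_4}$. We extract these by averaging against a product of four independent signs. This keeps only the monomials that are odd in each sign. As $\deg F\le4$, such a monomial has degree exactly one in each of them and no other factor.

The average of $\bar\ell_\pi$ over the anchors is at most $(10+o(1))L(W_t)\le\ell(0)/2+o(1)$. Since $|\ell'(0)|\le1$, \eqref{eq:margin} gives
\[
\gamma=\E_\zeta\big[[\zeta]\,F(0;\zeta)\big]\ge\ell(0)/3.
\]

For a probe, $\bar\ell_\pi\le(nN^5/n_0)L(W_t)=O(N^5)$, so $y_\pi F(\pi)\ge-O(N^5)$. Fix $I$ and $\chi$, and define $\pi$ by \eqref{eq:probe} for all $256$ pairs $(\xi,\zeta)$. The weight $\chi([\xi]-[\zeta])$ equals $2y_\pi$ on the pairs that index probes and vanishes on the others. Hence
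\[
\chi\Lambda^4(B_I-\theta\gamma)=\E_{\xi,\zeta}\big[\chi([\xi]-[\zeta])F(\pi)\big]\ge-O(N^5).
\]
Substituting $\theta=A_I-\chi\epsilon$ gives $\chi(B_I-\gamma A_I)\ge-\epsilon\gamma-O(N^{-7})$. This holds for both signs $\chi$, so $|B_I-\gamma A_I|\le2\epsilon\gamma$. There are $N^4$ entries, and thus
\begin{equation}\label{eq:close}
\norm{B-\gamma A}_{\rm sp}\le\norm{B-\gamma A}\le2\gamma.
\end{equation}

\emph{Step 3: a short vector with a large value.} Choose unit vectors with $A(u^1,u^2,u^3,u^4)\ge\Gamma$. Put $\mu=\Gamma^{-1/8}$ and $h_\xi=\mu(\xi_1u^1,\xi_2u^2,\xi_3u^3,\xi_4u^4;0)$. By \eqref{eq:close},
\[
\E_\xi\big[[\xi]\,F(h_\xi)\big]=\mu^4B(u^1,u^2,u^3,u^4)\ge\gamma\,\Gamma^{-1/2}(\Gamma-2).
\]
So by \eqref{eq:flat}, one of these $16$ vectors, say $h$, satisfies
\begin{equation}\label{eq:big}
|g(ah,0,0)|=\Omega(\sqrt\Gamma)=\Omega(\log^{5/2}N).
\end{equation}

\emph{Step 4: this vector decides the label of almost every target.} For a target $x_i$ in group $j$, let $x_i'=(ah,e_j/2,\tau'e_i)$, with $\tau'>0$ chosen to make it a unit vector. Since $\norm h=2\mu$, we have $\norm{x_i'-x_i}\le3a\mu=60\mu\rho$. Apply Lemma~\ref{lem:bessel} first to the private coordinates and then to the group coordinates:
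\[
\sum_{j=1}^G\ \sum_{i\text{ in group }j}\big(g(x_i')-g(ah,e_j/2,0)\big)^2\le R^2,\qquad
\sum_{j=1}^G\big(g(ah,e_j/2,0)-g(ah,0,0)\big)^2\le R^2.
\]
In the first sum, at most $R^2=o(n)$ terms exceed $1$. In the second, at most $2G/\log N$ terms exceed $\log^4N$. So all but $o(n)$ targets satisfy
\[
|f(W_t,x_i')-g(ah,0,0)|\le\log^2N+2.
\]
By \eqref{eq:big}, the network gives all these points the same sign. The labels of the targets are balanced, so a fraction $9/20-o(1)\ge0.44$ of the dataset is misclassified after the perturbation.\qed

\subsection{Completing the Proof}
For a graph on $[N]$, let $E_{uv}$ be $1$ on edges, $-1$ on non-edges and $0$ when $u=v$. Its \emph{parity tensor} is
\[
X_{i_1i_2i_3i_4}=\prod_{1\le k<l\le4}E_{i_ki_l}.
\]
Brubaker and Vempala \cite{brubaker} prove that for $G(N,1/2)$, with probability $1-o(1)$,
\[
\norm X_{\rm sp}\le\sqrt N\,(\log N)^{O(1)}.
\]
Let $A=X/\lceil N^{0.55}\rceil$. Then $\norm A_{\rm sp}\le1$ with probability $1-o(1)$ for $G(N,1/2)$. If the graph contains a clique of size $\lceil N^{2/5}\rceil$, its normalized indicator $u$ has $X(u,u,u,u)=(1-o(1))N^{4/5}$. In that case $A(u,u,u,u)\ge\Gamma:=N^{1/5}$.

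The datasets of Theorem~\ref{thm:neg} are those built from the planted distribution. We have $\rho=\Theta(n^{-19/(156+b)})$, so we may choose $b$ with $\rho\ge n^{-c}$. Then choose $c'>0$ such that both $\rho$ and $60\,\Gamma^{-1/8}$ are at most $n^{-c'}$ for large $N$.

Fix an efficient attack. Consider the polynomial-time algorithm that takes a graph, builds the dataset, runs the training and accepts if $\cE$ holds. By Proposition~\ref{prop:red}(i), it accepts $G(N,1/2)$ with probability $1-o(1)$. By Assumption~\ref{as:pc}, it also accepts the planted distribution with probability $1-o(1)$.

On $\cE$, part (a) holds because $G\log^3N\le n$. The first sentence of (b) is Proposition~\ref{prop:red}(ii). An iterate to which it applies has $L_*(W_t)\ge0.44\,\ell(0)$. Every other iterate has $L_*(W_t)\ge L(W_t)>\ell(0)/20$. This proves (b).

Finally, the function $(s,v,\tau)\mapsto\sum_iy_i(\tau\cdot e_i)^2$ has squared norm $n/\kappa_2$. Its margin on every $\cB(x_i)$ is at least $(\sqrt{3/4}-\rho)^2-\rho^2\ge1/2$. Multiply it by $2\log(2T)$ and apply Lemma~\ref{lem:regret} to the exact maximizer, for which $L_\cA=L_*$. This gives $\alpha\sum_{t<T}L_*(W_t)=O(n\log^2n)\le n^2$, which is the last claim.\qed

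\begin{remark}
The reduction also gives a worst-case version. Suppose that, for every $A$, some fixed efficient attack reached $L_*(W_t)<\ell(0)/20$ in polynomial time with probability at least $1/2$. Testing $\cE$ would then distinguish $\norm A_{\rm sp}\le1$ from $\norm A_{\rm sp}\ge\log^5N$. Applied to rescalings of $\sum_ir_i^{\otimes4}$, this approximates the $2\to4$ norm of the matrix with rows $r_i$ within a polylogarithmic factor. By the reductions from 3-SAT in \cite{harrow,barak}, that contradicts the randomized Exponential Time Hypothesis.
\end{remark}

\end{document}
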